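# Sparse optimality conditions in bilevel optimization under small random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many alternate best responses of the follower a KKT condition for a nonconvex bilevel program must contain. Ke and Ryan state that one is enough under their constraint qualifications. We show that the leader's dimension $n$ can be necessary, and then remove this dependence on $n$ by perturbing the leader's objective. Suppose the follower has $m$ variables and analytic data, and that its best responses are interior and satisfy the linear independence qualification. We construct a Gaussian perturbation of expected $C^1$ norm at most $\varepsilon$ with the following property. With high probability, if the perturbed global solution has KKT multipliers with total weight $M$ on best responses, then it satisfies an exact KKT condition with $O(\log^m(2+M/\varepsilon))$ alternate best responses. The constant depends on quantitative bounds for the follower's problem, but not on $n$. No perturbation of this size achieves a smaller order in $\varepsilon$.

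**Key Words:** Bilevel optimization, optimality conditions, sparse multipliers, Gaussian perturbation

## 1 Introduction

We study the bilevel program

$$
\max_{x\in X,\,y}\ F(x,y)\quad\text{subject to}\quad y\in S(x),\quad G(x,y)\ge 0, \tag{BLPP}
$$

in which $S(x)$ is the set of best responses, that is, the solution set of

$$
\max_{z\in Y}\ f(x,z)\quad\text{subject to}\quad g(x,z)\ge 0. \tag{LLP}
$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact, $G$ has $q$ components and $g$ has $p$ components. We take $F,G$ to be $C^1$ and $f,g$ to be $C^2$. Nothing is assumed convex.

Mirrlees [13] observed that the follower's first-order conditions do not suffice to describe an optimal solution $(x^*,y^*)$. The leader must also keep the follower from jumping to another point of $S(x^*)$, and these alternate best responses carry multipliers of their own. The value function approach [3,16] and the combined approach of Ye and Zhu [17] account for them through a convex hull in $\mathbb R^n$. Carathéodory's theorem then gives a condition with up to $n+1$ best responses.

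Smaller counts are known in special situations. For $n=1$, a generic follower has at most two best responses, and partial calmness of the combined program is generic [8,10]. Bai, Yao, Ye and Zhang [2] need no alternate best response when the first-order approach is valid along a critical direction. Ke and Ryan [9, Theorems 3 and 4] state that a single alternate best response suffices for every $n$, under qualifications of Mangasarian–Fromovitz type.

That last statement cannot be strengthened as it stands, because it fails for every $n\ge2$ (Example 1). We establish a count independent of $n$ in a different form.

- Theorem 1 is the baseline. If $y^*$ is nondegenerate and a single-direction qualification holds, then $n$ alternate best responses suffice. No lower-level qualification is imposed at those responses. The number $n$ is sharp.
- Theorem 2 bounds the generating function of the number of best responses needed after a suitable Gaussian perturbation of $F$. The bound does not involve $F$ or $G$.
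- Theorem 3, the main result, gives the count $O(\log^m(2+M/\varepsilon))$ for analytic followers that satisfy a linear independence condition. It also gives a power bound for followers of finite smoothness. Example 2 shows that the order $\log^m(1/\varepsilon)$ is optimal.

The perturbation leaves the follower and the feasible set unchanged, and the resulting KKT equation has no error term. Theorems 2 and 3 have two restrictions. They concern the global solution of the perturbed problem, and they shorten a KKT condition that is already known to hold. That condition may come from Theorem 1 or, for an unconstrained follower, from the calmness conditions of [17].

Theorem 1 combines the local reduction of [13] with the max-min argument of Jongen, Rückmann and Stein [7], and we claim little novelty for it. Perturbations are a classical route to qualitative regularity [14]. For the projection of a Gaussian vector onto a polyhedral cone, the dimension of the face reached is governed by Gaussian width [1,12]. The closest quantitative result we know is due to Jiang [6], who obtains polylogarithmic support size for a randomly reweighted Gaussian mixture likelihood by an effective dimension argument. These counts concern convex problems. Our argument dilates along normal directions, as in Steiner's formula, and compares the result with the Wills functional [15]. It requires neither convexity nor differentiability of the solution map.

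## 2 Deriving sparse optimality conditions

Write $w=(x,y)$. Vector norms are Euclidean, and $\nabla$ without a subscript is the gradient in $w$.

A *tie* at a feasible point $w$ is a triple $\tau=(z,\alpha,\kappa)$, consisting of a best response $z\in S(x)$ and a normalized Fritz John multiplier for it. With $L_\tau=\alpha f+\kappa^\top g$, this means

$$
(\alpha,\kappa)\ge0,\qquad \alpha+\textstyle\sum_l\kappa_l=1,\qquad \kappa^\top g(x,z)=0,\qquad \nabla_yL_\tau(x,z)=0 .
$$

Let $T(w)$ be the set of ties. A tie is *alternate* if $z\ne y$. Put

$$
a(w,\tau)=\alpha\nabla f(w)-\big(\nabla_xL_\tau(x,z),\,0\big).
$$

Let $u$ be a KKT multiplier of (LLP) at $y$, and set $L=f+u^\top g$ and $J=\{l:u_l>0\}$. When $p=0$, simply set $L=f$. We collect the remaining terms of the optimality condition in the polyhedral cone $D(w)$ of vectors

$$
\sum_j\lambda_j\nabla G_j(w)+\sum_l\rho_l\nabla g_l(w)+\nabla(\theta^\top\nabla_yL)(w), \tag{1}
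$$

where $\lambda\ge0$, $\lambda_jG_j(w)=0$, $\rho_lg_l(w)=0$, $\rho_l\ge0$ for $l\notin J$, and $\theta^\top\nabla_yg_l(w)=0$ for $l\in J$.

**Definition 1** A *certificate* for $F$ at $w$ is an identity

$$
0=\nabla F(w)+\sum_{i=1}^k\beta_i\,a(w,\tau_i)+v,\qquad \beta_i>0,\quad \tau_i\in T(w),\quad v\in D(w). \tag{2}
$$

Its *size* is $k\ge 0$ and its *mass* is $\sum_i\beta_i$.

For $p=0$, equation (2) is the condition of [17], and the condition of [9, Theorem 4] is the case $k\le1$.

### 2.1 Existence of a certificate

Let $w^*=(x^*,y^*)$ be a local solution. Our first qualification concerns $y^*$.

**(A1)** We have $x^*\in\operatorname{int}X$ and $S(x^*)\subset\operatorname{int}Y$. There is a KKT multiplier $u$ at $y^*$ such that $\nabla_yg_J(w^*)$ has full row rank and $\nabla^2_{yy}L(w^*)$ is negative definite on its null space.

Under (A1), the system $\nabla_yL=0$, $g_J=0$ has a nonsingular Jacobian in $(y,u_J)$. It defines $C^1$ functions $y(x)$ and $u(x)$ near $x^*$, with $u_l(x)=0$ for $l\notin J$. Let $E$ be the $n$-dimensional tangent space to the graph of $y(\cdot)$ at $w^*$.

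**(A2)** There are a unit vector $d\in E$ and $\gamma>0$ such that $\nabla G_j(w^*)^\top d>0$ for active $j$, $\nabla g_l(w^*)^\top d>0$ for active $l\notin J$, and $a(w^*,\tau)^\top d\ge\gamma$ for all alternate ties $\tau$.

**Theorem 1** *Under (A1) and (A2), $w^*$ has a certificate that uses at most $n$ ties, all alternate, and has mass at most $|\nabla F(w^*)|/\gamma$.*

*Proof* The following claim is proved in Appendix A.1.

**Claim 1** *There is a closed ball $U$ centered at $y^*$ such that, for $x$ near $x^*$, every $z\in U\setminus\{y(x)\}$ with $g(x,z)\ge0$ satisfies $f(x,z)<f(x,y(x))$.*

In particular $S(x^*)\cap U=\{y^*\}$, so the alternate ties form a compact set. Let $\mathcal A$ be the compact set consisting of $\nabla F(w^*)$ and all the vectors tested against $d$ in (A2). We show that no $e\in E$ has positive inner product with every element of $\mathcal A$.

Suppose $e=(e_x,e_y)$ does. Put $x_t=x^*+te_x$ and $y_t=y(x_t)$. For small $t>0$, the point $(x_t,y_t)$ satisfies $G\ge0$ and $g\ge0$ and improves $F$. Hence $y_t\notin S(x_t)$. Define

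$$
\psi_0(t,z)=f(x_t,z)-f(x_t,y_t),\qquad \psi_l(t,z)=g_l(x_t,z),\qquad \psi=\min_{0\le l\le p}\psi_l .
$$

For small $s>0$, let $(t_s,z_s)$ maximize $\psi(t,z)+st$ over $[0,s]\times(Y\setminus\operatorname{int}U)$. By Claim 1, a value of at least $s^2$ is available at $t=s$. At $t=0$ all values are nonpositive. Therefore $t_s>0$ and $\psi(t_s,z_s)\ge0$.

Along a sequence $s\to0$, the points $z_s$ thus converge to some $z\in S(x^*)\setminus U$. For small $s$ they are interior to $Y\setminus\operatorname{int}U$. First-order optimality gives convex weights $\omega_l^s$, supported on the indices that attain the minimum, such that

$$
\sum_l\omega^s_l\nabla_z\psi_l(t_s,z_s)=0,\qquad \sum_l\omega^s_l\,\partial_t\psi_l(t_s,z_s)+s\ge0 .
$$

Let $(\alpha,\kappa)$ be a limit of these weights. Since $\psi_0(0,z)=0$, we have $\kappa_l=0$ whenever $g_l(x^*,z)>0$. So $\tau=(z,\alpha,\kappa)$ is an alternate tie. The inequality becomes $a(w^*,\tau)^\top e\le0$, a contradiction.

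By separation and Carathéodory's theorem in $E$, some convex combination of at most $n+1$ elements of $\mathcal A$ lies in $E^\perp$. Its inner product with $d$ is zero, so $\nabla F(w^*)$ has positive weight.

It remains to identify $E^\perp$. Consider the vectors (1) with $\lambda=0$ and $\rho$ supported on $J$. Differentiating the system that defines $y(\cdot)$ shows that they are orthogonal to $E$. The admissible pairs $(\theta,\rho_J)$ form a space of dimension $m$, and nonsingularity of the Jacobian shows that distinct pairs give distinct vectors. These vectors therefore fill $E^\perp$, and $E^\perp\subset D(w^*)$.

Dividing the convex combination by the weight of $\nabla F(w^*)$ gives (2). Taking the inner product with $d$ gives $\gamma\sum_i\beta_i\le|\nabla F(w^*)|$. □

### 2.2 A penalty function

Fix a bounded open set $O\supset X$ and a closed cube $Q$ with $Y\subset\operatorname{int}Q$. Write

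$$
\|\phi\|=\sup_{O\times Q}\big(|\phi|+|\nabla\phi|\big).
$$

Also fix a nonempty compact set $K$ of feasible points that satisfies the following condition.

**(A3)** Either $p=0$, or there is $\eta\in(0,1]$ with the following property. For all $(x,y)\in K$ and $z\in S(x)$, the closed ball of radius $\eta$ about $z$ lies in $Y$, and $|\nabla_yg_I(x,z)^\top v|\ge\eta|v|$ for all $v$, where $I=\{l:g_l(x,z)\le\eta\}$.

The set $\{(w,z):w\in K,\ z\in S(x)\}$ is compact, since it is described by $z\in Y$, $g(x,z)\ge0$ and $f(x,z)=f(w)$. Hence the graph of $T$ over $K$ is compact. It also follows that (A3) holds for some $\eta$ as soon as these best responses are interior to $Y$ and have linearly independent active gradients. When $p=0$, we may take $K$ to be the whole feasible set.

Under (A3), the multiplier $u$ is unique, so $D(w)$ is well defined on $K$. A tie with $z=y$ has $\kappa=\alpha u$ and $a(w,\tau)=-\sum_l\kappa_l\nabla g_l(w)\in D(w)$. Such ties can always be removed from a certificate.

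We now show that each tie comes from an inequality valid on the entire feasible set. Let $R=(g,\nabla_yf,\nabla_yg)$, arranged as one vector. For $\bar w=(\bar x,\bar y)\in K$ and $\tau=(z,\alpha,\kappa)\in T(\bar w)$, define

$$
h_{\bar w,\tau}(x,y)=L_\tau(x,z)-\alpha f(x,y)-C_0\,|R(x,z)-R(\bar x,z)|^2 . \tag{3}
$$

Penalizing derivatives in this way is in the spirit of exact augmented Lagrangians [4].

**Lemma 1** *Assume (A3). Let $B$ bound $f$, the $g_l$, and their first two derivatives in $y$ on $X\times Q$. There is $C_0=C_0(B,\eta,p)$ such that each function (3) is nonpositive on the feasible set of (BLPP), vanishes at $\bar w$, and has gradient $-a(\bar w,\tau)$ at $\bar w$.*

*Proof* The value and the gradient at $\bar w$ are immediate. If $p=0$, then $C_0=0$ works. Otherwise let $(x,y)$ be feasible and put $\Delta=|R(x,z)-R(\bar x,z)|$.

Take $I$ as in (A3) at $(\bar x,z)$. The matrix $A=\nabla_yg_I(\bar x,z)$ has a right inverse $A^+$ of norm at most $1/\eta$. On the ball $|v|\le2\Delta$, consider

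$$
v\mapsto v-g_I(x,z+A^+v)+g_I(\bar x,z).
$$

Its value at $0$ has norm at most $\Delta$. If $2\Delta\le\eta^2$, its derivative has norm at most $(\Delta+2\sqrt p\,B\Delta/\eta)/\eta$. So for $\Delta\le\Delta_0(B,\eta,p)$, it maps the ball into itself with Lipschitz constant $1/2$. Its fixed point gives $z'\in Y$ with

$$
g_I(x,z')=g_I(\bar x,z),\qquad |z'-z|\le2\Delta/\eta .
$$

If $I$ is empty, take $z'=z$. For $l\notin I$ we have $g_l(x,z')\ge\eta-\Delta-2B\Delta/\eta\ge0$, after decreasing $\Delta_0$. Thus $z'$ is feasible for (LLP) at $x$, and $\kappa^\top g(x,z')=0$.

Since $\nabla_yL_\tau(\bar x,z)=0$, we have $|\nabla_yL_\tau(x,z)|\le\Delta$. Therefore

$$
\alpha f(x,y)\ge\alpha f(x,z')=L_\tau(x,z')\ge L_\tau(x,z)-(2/\eta+2B/\eta^2)\Delta^2 .
$$

If instead $\Delta>\Delta_0$, then $L_\tau(x,z)-\alpha f(x,y)\le2B\le 2B\Delta^2/\Delta_0^2$. Take $C_0$ to be the larger of the two coefficients of $\Delta^2$. □

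### 2.3 Counting best responses

Let $\xi=(\xi_j)$ be a finite or countable sequence of independent standard normal variables.

**Definition 2** Let $\phi_j$ be $C^1$ functions that separate the points of $K$ and satisfy $\sum_j\|\phi_j\|<\infty$. The perturbation $\Xi=\sum_j\xi_j\phi_j$ is *adapted with bounds* $(r_j)$ if $\sum_jr_j<\infty$ and the following holds. For each $w\in K$ and $\tau\in T(w)$, there is a sequence $b(w,\tau)$ with $|b_j(w,\tau)|\le r_j$ such that the function $\sum_jb_j(w,\tau)\phi_j$ attains its maximum over $K$ at $w$ and has gradient $-a(w,\tau)$ there.

Let $\mathcal B$ be the convex hull of $0$ and all the sequences $b(w,\tau)$. For $\lambda\ge0$, put

$$
\Phi_\lambda(\xi)=\sup_{c\in\lambda\mathcal B}\exp\big(\langle\xi,c\rangle-\tfrac12|c|^2\big),\qquad W(\lambda)=\mathbb E\,\Phi_\lambda .
$$

This is the Wills functional of $\lambda\mathcal B$ in its Gaussian form [15].

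A continuous Gaussian process on a compact metric space has almost surely a unique maximizer if its increments between distinct points have nonzero variance [11, Lemma 2.6]. So $F_\xi=F+\Xi$ has almost surely a unique maximizer $w(\xi)$ over $K$. Let $\nu_M$ be the least size of a certificate for $F_\xi$ at $w(\xi)$ with mass at most $M$. Set $\nu_M=\infty$ if there is none.

**Theorem 2** *Assume (A3), and let $\Xi$ be adapted with bounds $(r_j)$. For every $C^1$ objective $F$ and all $M,t>0$,*

$$
\mathbb E\big[(1+t)^{\nu_M};\ \nu_M<\infty\big]\ \le\ W(tM)\ \le\ \prod_j(1+tMr_j). \tag{4}
$$

The proof changes the perturbation so that each $\beta_i$ is multiplied by $1+t$ while the solution stays fixed. Where $k$ ties are used, this change expands volume by $(1+t)^k$. We first discretize, so that the change is piecewise affine.

*Proof* We work on the linear space of sequences with $\sum_j|\xi_j|(\|\phi_j\|+r_j)<\infty$. It has probability one and contains all bounded sequences. In one dimension,

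$$
\mathbb E\sup_{|c|\le r}e^{\xi_1c-c^2/2}=\frac1{\sqrt{2\pi}}\int\sup_{|c|\le r}e^{-(s-c)^2/2}\,ds=1+r\sqrt{2/\pi}.
$$

Since $\mathcal B\subset\prod_j[-r_j,r_j]$, independence gives the second inequality in (4). Dominated convergence then shows that $W$ is continuous.

*Step 1: discretization.* Let $D_1(w)$ be the intersection of $D(w)$ with the closed unit ball. The next claim is proved in Appendix A.2.

**Claim 2** *There are compact sets $K'\subset K$, with $\mathbb P(w(\xi)\in K')$ arbitrarily close to one, on which $T$ and $D_1$ are continuous in the Hausdorff metric. The variable $\nu_M$ is measurable.*

Fix such a $K'$ and positive integers $N$ and $\Lambda$. Choose a finite ordered $1/N$-net $K_N\subset K'$. Let $w_N(\xi)$ be the first maximizer of $F_\xi$ in $K_N$. For each $w\in K_N$, form a matrix $A_w$ with the following columns, and give each column a price:

- $-a(w,\tau)$, for $\tau$ in a finite $1/N$-net of $T(w)$, with price in $(1,1+1/N)$;
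- $-v$, for $v$ in a finite $1/N$-net of $D_1(w)$, with price in $(0,1/N)$;
- the coordinate vectors of $\mathbb R^{n+m}$ and their negatives, with price in $(\Lambda,\Lambda+1)$.

We call the columns of the first kind *tie columns*. With $\mathrm{pr}$ the vector of prices, consider the linear program

$$
\min\{\mathrm{pr}^\top\zeta:\ A_w\zeta=\nabla F_\xi(w),\ \zeta\ge0\},\qquad w=w_N(\xi). \tag{5}
$$

It is feasible and bounded for every right-hand side. Choose the prices so that no linearly dependent family of columns can have all its dual constraints tight at one point. This excludes only finitely many proper subspaces of price vectors. Complementary slackness then gives two facts.

(i) The solution of (5) is unique, and the columns in its support are linearly independent.

(ii) Any nonnegative vector with the same support solves the program for its own right-hand side.

Let $\nu_{N,\Lambda}$ be the number of tie columns used in (5), and let $\mu_{N,\Lambda}$ be their total weight.

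*Step 2: dilation.* Partition the sample space into finitely many Borel sets according to $w_N(\xi)$ and the support of the solution of (5). Fix one such set $P$. Let $w$ be its maximizer and $\tau_1,\dots,\tau_k$ its ties, and write $b^i=b(w,\tau_i)$.

Apply a left inverse of the support columns to $\nabla F_\xi(w)$. This gives affine functions $\beta_1(\xi),\dots,\beta_k(\xi)$ on the whole sample space, which equal the tie weights on $P$. By Definition 2,

$$
\beta\Big(\xi+\sum_is_ib^i\Big)=\beta(\xi)+s\qquad\text{for all }s\in\mathbb R^k. \tag{6}
$$

In particular, $V=\operatorname{span}\{b^i\}$ has dimension $k$. Define

$$
\Theta(\xi)=\xi+c(\xi),\qquad c(\xi)=t\sum_i\beta_i(\xi)\,b^i .
$$

By (6), $\Theta$ acts on each translate of $V$ as a dilation with ratio $1+t$.

Moreover, $\Theta(P)\subset P$. Indeed, for $\xi\in P$, passing to $\Theta(\xi)$ adds to the objective a function that is maximized over $K$ at $w$. So $w$ remains the first maximizer in $K_N$. By (i) and (ii), the new solution of (5) is the old one with its tie weights multiplied by $1+t$. Its support is unchanged.

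Fix $M'>M$ and let $P'=P\cap\{\mu_{N,\Lambda}\le M'\}$. The orthogonal projection of $\xi$ onto $V$ is standard normal and independent of the remainder of $\xi$. Conditioning on that remainder and changing variables in $V$ gives

$$
\mathbb E[\Phi_{tM'};P]\ \ge\ \mathbb E[\Phi_{tM'};\Theta(P')]
=(1+t)^k\,\mathbb E\Big[\Phi_{tM'}(\Theta(\xi))\,e^{-\langle\xi,c(\xi)\rangle-|c(\xi)|^2/2};\,P'\Big].
$$

On $P'$ we have $c(\xi)\in tM'\mathcal B$. Testing the supremum with this element yields

$$
\Phi_{tM'}(\Theta(\xi))\ge e^{\langle\xi,c(\xi)\rangle+|c(\xi)|^2/2}.
$$

Hence $\mathbb E[\Phi_{tM'};P]\ge(1+t)^k\,\mathbb P(P')$. Summing over the partition, we obtain

$$
\mathbb E\big[(1+t)^{\nu_{N,\Lambda}};\ \mu_{N,\Lambda}\le M'\big]\le W(tM'). \tag{7}
$$

*Step 3: convergence.* Fix $\xi$ for which the maximizer $w=w(\xi)$ is unique, lies in $K'$, and has $\nu_M<\infty$. Uniqueness gives $w_N(\xi)\to w$.

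Take a certificate at $w$ of mass at most $M$. By Claim 2, its ties and the direction of its vector $v$ are limits of net elements at $w_N(\xi)$. Use those columns in (5), with weights $\beta_i$ and $|v|$, and cover the vanishing error with coordinate vectors. For fixed $\Lambda$, this shows that the value of (5) has upper limit at most $M$ as $N\to\infty$. In particular, $\mu_{N,\Lambda}\le M'$ for large $N$.

We also have

$$
\liminf_{\Lambda\to\infty}\ \liminf_{N\to\infty}\ \nu_{N,\Lambda}\ge\nu_M. \tag{8}
$$

Otherwise there is a sequence with $N,\Lambda\to\infty$ along which (5) uses fewer than $\nu_M$ ties and has value at most $M+o(1)$. The weight on coordinate vectors is at most $(M+o(1))/\Lambda$, which tends to zero. Along a subsequence, the ties converge to ties at $w$, and their weights converge to weights with sum at most $M$. The remaining term lies in $-D(w_N(\xi))$ and is bounded, so it has a limit point in $-D(w)$. This yields a certificate of mass at most $M$ and size less than $\nu_M$, a contradiction.

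Apply Fatou's lemma twice to (7), using (8). We get

$$
\mathbb E\big[(1+t)^{\nu_M};\ \nu_M<\infty,\ w(\xi)\in K'\big]\le W(tM').
$$

Finally, let $M'\downarrow M$ and $\mathbb P(w(\xi)\in K')\to1$. □

### 2.4 Optimality conditions

We impose one of two hypotheses on the maps

$$
z\mapsto f(x,z),\quad g_l(x,z),\quad \nabla_xf(x,z),\quad \nabla_xg_l(x,z),\qquad x\in O .
$$

**(H1)** They extend holomorphically to the complex $\varrho$-neighborhood of $Q$, with norms at most $B$.

**(H2)** They are $C^s$ on $Q$ for some $s\ge2m+3$, and their derivatives of orders $0,\dots,s$ have norms at most $B$.

In the next theorem and its proof, $C$ and $c$ denote positive constants that depend only on $m,p,B,\eta,Q$ and on $\varrho$ or $s$. They do not depend on $n$, $q$, $F$ or $G$.

**Theorem 3** *Assume (A3) and either (H1) or (H2). For each $\varepsilon>0$ there is a centered Gaussian random function $\Xi$, chosen independently of $F$, with $\mathbb E\|\Xi\|\le\varepsilon$ and the following property.*

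*For every $C^1$ objective $F$ and every $\delta\in(0,1)$, with probability at least $1-\delta$: if (BLPP) with objective $F+\Xi$ has an optimal solution $w^*\in K$ with a certificate of some mass $M$, then $w^*$ has a certificate that uses only alternate ties and has size at most*

$$
\begin{aligned}
&C\log^m(2+M/\varepsilon)+\log(1/\delta)&&\text{under (H1)},\\
&C\,(2+M/\varepsilon)^{m/(s-m-2)}+\log(1/\delta)&&\text{under (H2)}.
\end{aligned} \tag{9}
$$

*Proof* Both hypotheses supply the bounds needed in Lemma 1, using Cauchy's estimates under (H1). Put $\Psi=(f,R,R^\top R)$. The number of its components depends only on $m$ and $p$. Expanding the square in (3) gives

$$
h_{\bar w,\tau}(x,y)=-\alpha f(x,y)+\chi^\top\Psi(x,z)+\text{constant}, \tag{10}
$$

where $\chi=\chi(\bar w,\tau)$ satisfies $|\chi|\le C$.

Expand $\Psi(x,z)=\sum_{k\in\mathbb N_0^m}\Psi_k(x)\mathsf T_k(z)$ in the tensor Chebyshev polynomials of $Q$, which satisfy $|\mathsf T_k|\le1$ on $Q$. After rescaling $Q$ to $[-1,1]^m$, the $\Psi_k(x)$ are the Fourier cosine coefficients of $\Psi(x,\cos\vartheta_1,\dots,\cos\vartheta_m)$. Shift the contour under (H1), or integrate by parts $s-1$ times under (H2). Each component then satisfies

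$$
\|\Psi_{k,i}\|\le A_k,\qquad\text{where}\quad A_k=Ce^{-c|k|}\quad\text{or}\quad A_k=C(1+|k|)^{1-s},
$$

respectively. For the gradient part of the norm, apply the scalar estimate to $e^\top\nabla_x\Psi_i$ for each unit vector $e\in\mathbb R^n$. No factor depending on $n$ appears.

Take as the $\phi_j$ the following functions:

- $c\varepsilon f(x,y)$;
- $c\varepsilon(1+|k|)^{-m-1}A_k^{-1}\Psi_{k,i}(x)$, for all $k$ and $i$;
- positive multiples of the coordinate functions, with total norm at most $\varepsilon/2$.

For small $c$ we have $\sum_j\|\phi_j\|\le\varepsilon$, so $\mathbb E\|\Xi\|\le\varepsilon$. The last group separates points. By Lemma 1 and (10), $\Xi$ is adapted. Its bounds for the three groups are $C/\varepsilon$, $C(1+|k|)^{m+1}A_k/\varepsilon$, and $0$.

First fix $M$, and put $H=2+M/\varepsilon$. Under (H1), take $t=H$ in Theorem 2. Then

$$
\log W(tM)\le C\sum_k\log\big(1+CH^2e^{-c|k|}\big)\le C\log^{m+1}H .
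$$

Indeed, there are $O(\log^mH)$ terms with $|k|\le C\log H$, each of size $O(\log H)$, and the remaining terms have bounded sum.

Under (H2), take $t=2$ and put $s'=s-m-2>m$. Comparison with an integral gives

$$
\log W(tM)\le C\int_{\mathbb R^m}\log\big(1+CH|v|^{-s'}\big)\,dv\le CH^{m/s'} .
$$

By (4) and Markov's inequality, $\mathbb P(r<\nu_M<\infty)\le(1+t)^{-r}W(tM)$ for $r\ge0$. In both cases $\log(1+t)>1$, and in the first case $\log(1+t)>\log H$. So this probability is at most $\delta$ when $r$ is the quantity in (9).

To cover all masses at once, apply this bound to $M_i=2^i\varepsilon$ and $\delta_i=2^{-i-1}\delta$, for $i\ge0$. Given $M$, use the least $i$ with $M\le M_i$. Then $2+M_i/\varepsilon\le2H$ and $\log(1/\delta_i)\le\log(1/\delta)+C\log H$, so only the constant in (9) changes.

Finally, an optimal solution that lies in $K$ must be $w(\xi)$. Ties that are not alternate can be removed, as noted in Section 2.2. □

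Theorems 1 and 3 together give our replacement for [9, Theorem 4].

**Corollary 1** *Assume (A3) and (H1), and take $\Xi$ from Theorem 3. With probability at least $1-\delta$, any optimal solution $w^*\in K$ of the perturbed problem that satisfies (A1) and (A2) obeys the KKT condition (2) for $F+\Xi$ with at most*

$$
\min\Big\{n,\ \ C\log^m\Big(2+\frac{|\nabla(F+\Xi)(w^*)|}{\gamma\varepsilon}\Big)+\log\frac1\delta\Big\}
$$

*alternate best responses.*

In a moral hazard problem with $n$ outcomes and payments measured in utility, the follower's payoff is $x^\top\pi(y)-c(y)$. Here a simpler perturbation works. It has size $\sigma$ in each coordinate, so its linear part in $x$ has norm of order $\sigma\sqrt n$.

**Corollary 2** *Let $p=0$ and $f(x,y)=x^\top\pi(y)-c(y)$, where $|\pi|\le1$ and $\pi$ is $L_\pi$-Lipschitz on $Y$. Let $K$ be the feasible set, and let*

$$
\Xi=\sigma\big(\xi_x^\top x+\xi_y^\top y+\xi_0f(x,y)\big)
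$$

*with independent standard normal coefficients. There is an absolute constant $C$ such that, for all $M>0$ and $k\ge1$,*

$$
\mathbb P(k\le\nu_M<\infty)\le\Big(\frac{e\lambda}{k}\Big)^k,\qquad \lambda=\frac{CM}{\sigma}\sqrt{m\log(2+L_\pi\operatorname{diam}Y)} .
$$

*Proof* On $K$ we have $x^\top\pi(z)-f(x,y)\le c(z)$, with equality when $z\in S(x)$. So $\Xi$ is adapted with $b(w,\tau)=(\pi(z),0,-1)/\sigma$.

Every bounded centered Gaussian process $Z$ satisfies $\mathbb E\exp\sup(Z-\frac12\mathbb EZ^2)\le\exp\mathbb E\sup Z$; see [15]. Hence

$$
\log W(tM)\le tM\,\mathbb E\sup_{b\in\mathcal B}\langle\xi,b\rangle .
$$

The set $\pi(Y)$ lies in the unit ball and can be covered by $(1+2L_\pi\operatorname{diam}Y/r)^m$ balls of radius $r$. Dudley's inequality [5] bounds the expected supremum by a constant times the integral of the square root of the logarithm of the covering number. It gives $\log W(tM)\le t\lambda$. Now apply (4) and Markov's inequality with $t=k/\lambda$. □

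Taking $k=2$ identifies a regime in which the form proposed in [9] is usually right. The probability that a certificate of mass at most $M$ exists, but that every such certificate needs more than one alternate best response, is at most $2\lambda^2$.

## 3 Examples

### 3.1 Comparison with Theorems 3 and 4 of Ke and Ryan [9]

*Example 1* Let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials for the nodes $0,1/N,\dots,1$. Index the leader's $n=(N+1)^m-1$ variables by $i\in\{0,\dots,N\}^m\setminus\{0\}$, and set $P_i(z)=\prod_{k=1}^m\ell_{i_k}(z_k)$. Take $p=q=0$, $Y=[-1,2]^m$, $X=[-r,r]^n$, and

$$
f(x,z)=\sum_ix_iP_i(z)^2-\sum_{k=1}^mz_k^2\,\ell_0(z_k)^2,\qquad F(x,y)=\frac1n\sum_ix_i-|y|^2 .
$$

Let $U=[-\frac1{2N},\frac1{2N}]^m$. On $U$, the second sum in $f$ is at least a positive multiple of $|z|^2$, while $P_i(z)^2=O(|z|^2)$. Choose $0<r\le1/(8N^2)$ so small that $f(x,z)<0=f(x,0)$ for all $x\in X$ and $z\in U\setminus\{0\}$.

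A feasible point with $y\in U$ must have $y=0$. Since $f(x,i/N)=x_i$, it must also have $x\le0$. A feasible point with $y\notin U$ has $F\le-1/(8N^2)$. The origin is feasible, so it is the unique optimal solution.

The set $S(0)$ is the whole grid, and the response $i/N$ has $a=(-e_i,0)$. At the origin, $\nabla^2_{xy}f=0$ and $\nabla^2_{yy}f=-2I$, so $D(0)=\{0\}\times\mathbb R^m$. Equation (2) forces weight $1/n$ on each of the $n$ alternate best responses. Conditions (A1) and (A2) hold with $d$ proportional to $(-\mathbf 1,0)$. Thus the count in Theorem 1 is sharp, already for $m=1$ and $N=n$.

The qualifications (Q1)–(Q9) of [9] hold for every choice $z^*=i/N$. The first four are vacuous. The direction $(-\mathbf 1,0)$ satisfies (Q5)–(Q7), with strict inequality in (Q6). The Hessian gives (Q8), and $\nabla_xf(0,z^*)-\nabla_xf(0,0)=e_i$ gives (Q9). Yet the Fritz John system of [9, Theorem 3] reads

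$$
\frac{\mu_0}{n}\mathbf 1-\beta e_i=0,\qquad -2\theta=0 .
$$

For $n\ge2$ it has only the zero solution. So Theorems 3 and 4 of [9] fail here, whichever alternate best response is selected.

### 3.2 Sharpness of the logarithmic bound

*Example 2* In Example 1, take $O=(-1,1)^n$ and $Q=[-2,3]^m$. Add to $F$ any $C^1$ function $\Xi$ with $\|\Xi\|\le1/(20nN^2)$.

The origin remains the unique optimal solution. Points with $y\notin U$ lose because $2\|\Xi\|<1/(8N^2)$. Points $(x,0)$ with $x\le0$ and $x\ne0$ lose because $F(x,0)\le-|x|/n$. Equation (2) now assigns to the response $i/N$ the weight

$$
\tfrac1n+\partial_{x_i}\Xi(0)\in(0,2/n).
$$

So a certificate of mass at most $2$ exists, and every certificate uses all $n$ alternate best responses.

For complex $\zeta$,

$$
|\ell_j(\zeta)|\le\frac{(1+|\zeta|)^NN^N}{j!\,(N-j)!}\le\big(2e(1+|\zeta|)\big)^N .
$$

Multiply both $F$ and $f$ by $e^{-C_1N}$, with $C_1=C_1(m)$ large. The scaled problem satisfies (H1) with $B=\varrho=1$. The conclusions above hold for it whenever $\|\Xi\|\le e^{-C_2N}$, for some $C_2=C_2(m)$.

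Given a small $\varepsilon$, choose $N=\lfloor\log(1/\varepsilon)/C_2\rfloor$. Then every perturbation of norm at most $\varepsilon$ leaves a solution that has a certificate of mass at most $2$ and needs at least

$$
c(m)\log^m(1/\varepsilon)
$$

alternate best responses. A random perturbation with $\mathbb E\|\Xi\|\le\varepsilon/2$ has this outcome with probability at least $1/2$. The order in $\varepsilon$ of the first bound in (9) is therefore optimal, even among perturbations tailored to the problem.

## A Appendix: Proofs of the claims

### A.1 Proof of Claim 1

Suppose the claim fails. Then there are $x_i\to x^*$ and $z_i\to y^*$ with $z_i\ne y_i:=y(x_i)$, $g(x_i,z_i)\ge0$ and $f(x_i,z_i)\ge f(x_i,y_i)$. Put $t_i=|z_i-y_i|$, and pass to a subsequence along which $(z_i-y_i)/t_i$ converges to a unit vector $e$.

The function $L_i=f(x_i,\cdot)+u(x_i)^\top g(x_i,\cdot)$ is stationary at $y_i$, and $L_i(y_i)=f(x_i,y_i)$. Hence

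$$
0\le u(x_i)^\top g(x_i,z_i)\le L_i(z_i)-L_i(y_i)=t_i^2\Big(\tfrac12e^\top\nabla^2_{yy}L(w^*)e+o(1)\Big).
$$

It follows that $e^\top\nabla^2_{yy}L(w^*)e\ge0$. For $l\in J$, it also follows that $g_l(x_i,z_i)=O(t_i^2)$, because $u_l(x_i)\to u_l>0$. Since $g_l(x_i,y_i)=0$, we get $\nabla_yg_J(w^*)e=0$. This contradicts (A1). □

### A.2 Proof of Claim 2

Compact subsets of a Euclidean space form a separable metric space under the Hausdorff metric, with the empty set added as an isolated point. The map $T$ has compact graph over $K$, so it is Borel as a map into this space.

By (A3), the multiplier $u$ is continuous on $K$. Split $K$ into finitely many Borel sets on which $J$ and the active sets of $G$ and $g$ are constant. On each of them, the cone $D(w)$ is generated by finitely many continuous vector fields. For the last term of (1), let $\theta$ range over the projections of the signed coordinate vectors onto the null space of $\nabla_yg_J(w)$.

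Take the nonnegative rational combinations of these generators and project them onto the unit ball. This gives countably many Borel selections that are dense in $D_1(w)$. So $D_1$ is Borel.

The unique maximizer $w(\xi)$ is measurable. Lusin's theorem, applied to $(T,D_1)$ and the law of $w(\xi)$, gives the sets $K'$.

Finally, fix $k$ and $K'$. Consider the pairs $(w,e)\in K'\times\mathbb R^{n+m}$ for which (2), with $e$ in place of $\nabla F(w)$, has a solution of size at most $k$ and mass at most $M$. They form a closed set, since $T$ has compact graph and $D$ has closed graph over $K'$. Hence $\{\nu_M\le k,\ w(\xi)\in K'\}$ is measurable. Countably many sets $K'$ carry the law of $w(\xi)$, so $\nu_M$ is measurable. □
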